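# A Proximal Interior Point Algorithm with Additive Complexity for Smooth Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the sum of a convex function $f$ and a smooth convex function under $p$ smooth convex inequality constraints. The smooth functions have globally Lipschitz gradients and are accessed only through values and gradients. No self-concordance is assumed. Accelerated methods reach accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ evaluations, but they solve a program with $p$ linear constraints at each iteration. With path following, this costs about $\sqrt p\,\varepsilon^{-1/2}$ linear systems. We show that this product can be replaced by a sum. Our algorithm takes as inputs a bound $R$ on the distance to a solution, a bound on the initial gap, and a smoothness bound $L$ for the Lagrangian, formed from the Lipschitz constants and a bound on the multipliers. Up to logarithmic factors, it finds an $\varepsilon$-optimal and $O(\varepsilon)$-feasible point with $\sqrt{LR^2/\varepsilon}$ evaluations and $\sqrt{LR^2/\varepsilon}+\sqrt p$ variable metric proximal steps. Each step is one linear system when $f=0$. We also treat finite minimax problems, obtain a linear rate under strong convexity, and produce a strictly feasible output when a Slater point is known.

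**Keywords** Interior point methods, proximity operator, nonlinear constraints, finite minimax, acceleration, iteration complexity

## 1 Introduction

Variational models in imaging often combine a nonsmooth regularizer with many constraints on the data fit. The proximal interior point algorithm (PIPA) of Chouzenoux, Corbineau and Pesquet [1] was designed for such models. It applies variable metric forward-backward steps to a logarithmic barrier function. Its constraints are arbitrary smooth convex functions, and it needs only their values and gradients. The analysis in [1] establishes asymptotic convergence and, for a class of linearly constrained problems, a linear rate for the inner loop. It gives no bound on the total work.

Two theories provide such bounds for parts of the problem. Path following needs $O(\sqrt p\ln(1/\varepsilon))$ Newton steps for $p$ linear or convex quadratic constraints [2], and it accommodates a proximal term [3]. It requires a self-concordant barrier, which general smooth constraints do not supply. Accelerated methods handle general smooth constraints with the optimal number $O(\varepsilon^{-1/2})$ of evaluations [4, Section 2.3], [5]. However, each of their iterations solves a quadratic program with $p$ newly linearized constraints. Nesting the two methods multiplies their costs.

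In this paper we prove that, up to logarithmic factors, the two costs only need to be added. Suppose that the gradients are globally Lipschitz and that the constants of Section 2.2 are known. The proposed algorithm then uses

$$K=O\Big((1+\ln p)^{3/2}\sqrt{LR^2/\varepsilon}+\ln(\Delta/\varepsilon)\Big)$$

evaluations of the smooth functions and their gradients, and

$$K+O\big(\sqrt p\,\ln(\Delta/\varepsilon)\big)$$

variable metric proximal steps. Here $L$ bounds the smoothness of the Lagrangian and $\Delta$ measures the initial gap. Apart from logarithms, this is the cost of one unconstrained smooth problem plus that of one linear program. The sizes of the gradients enter only through $\ln\Delta$.

The difficulty is that the linearized constraints change at every iteration. An amortized path-following step uses multipliers of both signs, and a tangent plane with a negative weight is no longer a lower bound. We therefore keep one aggregated affine minorant, or *cut*, per constraint, and apply signed multipliers to the cuts alone. The cuts move toward the current tangent planes at rates set by an $\ell_q$ norm of their errors, with $q\approx\ln p$. An entropy term in the barrier absorbs the effect of this motion on the path.

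Two differences with [1] should be noted. Our Lipschitz assumptions are global. Also, it is the multipliers that stay interior, while the primal iterates may be infeasible. Strictly feasible points are recovered by interpolation with a Slater point.

Section 2 presents the method and related works. Section 3 states and proves the results. Section 4 describes an imaging application, and Section 5 concludes.

## 2 Proximal interior point method

### 2.1 Notation and definitions

The Euclidean norm is $\|\cdot\|$, and $\Gamma_0(\mathbb R^n)$ is the set of proper lower semicontinuous convex functions. Products, quotients, powers and inequalities of vectors are componentwise. The vector of ones is $\mathbf 1$. We write $a\equiv b$ when $a-b\in\mathbb R\mathbf 1$.

**Definition 1 (Proximal step)** A *variable metric proximal step* is the minimization of $f$ plus a positive definite quadratic function. If $f$ is zero or quadratic, this is one linear system.

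For an integer $m\ge1$, set

$$q=2+\ln m,\qquad \alpha=m/q^2,\qquad M=121q^2,\qquad \mathcal S=\{\lambda\in\mathbb R^m\mid\lambda>0,\ \langle\mathbf 1,\lambda\rangle=1\}.$$

**Definition 2 (Barrier and local norms)** For $\lambda\in\mathcal S$, let

$$\mathcal B(\lambda)=\sum_{i=1}^m\big(-\ln\lambda_i+\alpha\lambda_i(\ln\lambda_i-1)\big).$$

Its gradient is $-1/\lambda+\alpha\ln\lambda$ and its Hessian is $D=\operatorname{diag}(1/\lambda^2+\alpha/\lambda)$. Set

$$Q(\lambda)=D^{-1}-\frac{D^{-1}\mathbf 1\mathbf 1^\top D^{-1}}{\langle\mathbf 1,D^{-1}\mathbf 1\rangle},\qquad \|d\|_\lambda=\langle d,Dd\rangle^{1/2},\qquad \|v\|_\lambda^*=\langle v,Q(\lambda)v\rangle^{1/2}.$$

We have $\langle\mathbf 1,Qv\rangle=0$, $DQv\equiv v$, and $\|v\|^*_\lambda=\min_{v'\equiv v}\langle v',D^{-1}v'\rangle^{1/2}$. Moreover, $|\langle v,d\rangle|\le\|v\|_\lambda^*\|d\|_\lambda$ whenever $\langle\mathbf 1,d\rangle=0$.

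**Definition 3 (Centered triple)** A triple $(\lambda,\zeta,\mu)\in\mathcal S\times\mathbb R^m\times\,]0,+\infty[$ is *centered* if its residual

$$\beta=\mu^{-1}\|\zeta-\mu\nabla\mathcal B(\lambda)\|^*_\lambda$$

is at most $1/32$.

### 2.2 Optimization problem and assumptions

The constrained problem of [1] is

$$\mathcal P_0:\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+g(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,p.$$

We solve it through the finite minimax problem

$$\mathcal P:\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ F(x)=f(x)+\max_{1\le i\le m}h_i(x).$$

**Assumption 1 (Problem $\mathcal P$)**

(i) $f\in\Gamma_0(\mathbb R^n)$, and $f-\frac\sigma2\|\cdot\|^2$ is convex for a given $\sigma\ge0$.

(ii) Each $h_i$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, for a given $L>0$.

(iii) $F$ has a minimizer $x^*$. We are given $x_0\in\operatorname{dom}f$ and $R,\Delta>0$ such that

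$$R\ge\|x_0-x^*\|,\qquad \Delta\ge F(x_0)-F(x^*)+R\max_i\|\nabla h_i(x_0)\|+LR^2 .$$

**Assumption 2 (Problem $\mathcal P_0$)**

(i) $f$ satisfies Assumption 1(i). The functions $g$ and $c_i$ are convex on $\mathbb R^n$, and their gradients are Lipschitz with constants $L_g\ge0$ and $L_i>0$.

(ii) The Lagrangian of $\mathcal P_0$ has a saddle point $(x^*,\lambda^*)$. We are given $\Lambda>0$ such that $\Lambda\ge2\sum_i\lambda_i^*L_i$.

Write $h=(h_i)_{1\le i\le m}$. An *oracle call* at $y$ returns the affine tangent map $T_y$, with components $h_i(y)+\langle\nabla h_i(y),\cdot-y\rangle$. We count oracle calls and proximal steps. The remaining work consists of matrix-vector products and monotone scalar equations.

### 2.3 Algorithm

The method has two nested loops. The inner loop receives an affine map $A:\mathbb R^n\to\mathbb R^m$ and a strongly convex function $\varphi$. It spends a total weight $\theta$ in one or more damped Newton steps.

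---

**Algorithm 1:** $\mathcal A(\lambda,\zeta,\mu,\theta,\varphi,A)$

Set $(\lambda_0,\zeta_0,\mu_0,\vartheta_0)=(\lambda,\zeta,\mu,\theta)$ and $\bar\mu=\mu/2$. For $j=0,1,\dots$:

1. For $\tau\in\,]0,\vartheta_j]$, define
$$\begin{aligned}
\xi_j(\tau)&=\tfrac{1-\tau}{\tau}\big(\zeta_j-\mu_j\nabla\mathcal B(\lambda_j)\big)-\bar\mu\nabla\mathcal B(\lambda_j),\\
u_j(\tau)&=\operatorname*{argmin}_u\ \varphi(u)+\langle\lambda_j,A(u)\rangle+\tfrac1{2\mu_j}\big(\|A(u)+\xi_j(\tau)\|^*_{\lambda_j}\big)^2,\\
\tilde\lambda_j(\tau)&=\lambda_j+\mu_j^{-1}Q(\lambda_j)\big(A(u_j(\tau))+\xi_j(\tau)\big).
\end{aligned}$$
2. Compute $\rho_j=\|\tilde\lambda_j(\vartheta_j)-\lambda_j\|_{\lambda_j}$. If $\vartheta_j\rho_j\le1/8$, set $\tau_j=\vartheta_j$ (*full step*). Otherwise set $\tau_j=3/(32\rho_j)$ (*damped step*).
3. With $u_j=u_j(\tau_j)$, set
$$(\lambda_{j+1},\zeta_{j+1},\mu_{j+1})=(1-\tau_j)(\lambda_j,\zeta_j,\mu_j)+\tau_j\big(\tilde\lambda_j(\tau_j),A(u_j),\bar\mu\big),\qquad \vartheta_{j+1}=\frac{\vartheta_j-\tau_j}{1-\tau_j}.$$
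4. After a full step, return $z^+=\theta^{-1}\sum_{l\le j}(\vartheta_l-\vartheta_{l+1})u_l$ and $\lambda^+=\lambda_{j+1}$.

---

The outer loop maintains an affine map $\ell_k\le h$, whose components are the cuts. Their update uses the following system. Given $\bar e\ge0$, $\lambda\in\mathcal S$ and $\eta>0$, set $w=0$ if $\bar e=0$. Otherwise, find $w\ge0$ and $t>0$ such that

$$t\,w_i\big(1+\eta Mw_i^{q-1}/\lambda_i\big)=\bar e_i\quad(1\le i\le m),\qquad \|w\|_q=1. \tag{1}$$

For fixed $t$, each $w_i$ solves a scalar equation with an increasing left-hand side. As $t$ grows, $\|w\|_q$ decreases continuously from $+\infty$ to $0$. Hence (1) has a unique solution.

---

**Algorithm 2**

Set $z_0=x_0$, $\ell_0=T_{x_0}$, $\mu_0=\Delta/m$, and $\lambda_0=\operatorname{argmax}_{\lambda\in\mathcal S}\ \langle\lambda,h(x_0)\rangle-\mu_0\mathcal B(\lambda)$. For $k=0,1,\dots$:

1. Set
$$\varepsilon_k=m\mu_k,\qquad\gamma_k=\sigma+\frac{\varepsilon_k}{R^2},\qquad\theta_k=\min\Big\{\frac18,\frac1{30}\sqrt{\frac{\gamma_k}{q^3L}}\Big\},\qquad\eta_k=\frac{\theta_k}{1-\theta_k}.$$
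2. Call the oracle at $y_k=(1-\theta_k)x_k+\theta_kz_k$.
3. Compute $w_k$ from (1) with $(\bar e,\lambda,\eta)=(h(y_k)-\ell_k(y_k),\lambda_k,\eta_k)$. Set
$$a_k=\frac{\eta_kMw_k^{q-1}}{\lambda_k},\qquad \ell_{k+1}=\frac{\ell_k+a_kT_{y_k}}{1+a_k},\qquad d_k=\frac{\ell_{k+1}-\ell_k}{\eta_k}.$$
4. Define $A_k(u)=\ell_{k+1}(u)+d_k(x_k)$ and
$$\varphi_k(u)=f(u)+\langle\lambda_k,d_k(u)\rangle+\frac{\gamma_k}{2\eta_k}\|u-z_k\|^2+\frac{\varepsilon_k}{4R^2}\|u-x_0\|^2 .$$
5. Compute $(z_{k+1},\lambda_{k+1})=\mathcal A(\lambda_k,\ell_k(x_k),\mu_k,\theta_k,\varphi_k,A_k)$.
6. Set $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$ and $\mu_{k+1}=(1-\theta_k/2)\mu_k$.

---

Each $\ell_k$ is a componentwise convex combination of tangent maps, so $\ell_k\le h$.

Computing $u_j(\tau)$ is one proximal step. Its metric is a multiple of the identity plus $\mu_j^{-1}J^\top Q(\lambda_j)J$, where $J$ is the Jacobian of $\ell_{k+1}$. A full step therefore costs one proximal step, and a damped step costs two in the same metric.

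### 2.4 Related works

The optimal oracle complexity for $\mathcal P$ goes back to Nesterov [4, Section 2.3]. For $\mathcal P_0$, Zhang and Lan [5] obtain it with a single loop, in terms of the smoothness of the Lagrangian. Both methods solve quadratic programs. The sliding variant in [5] and smoothing [6] avoid these programs. In the convex case they need $O(1/\varepsilon)$ matrix-vector products, with a constant proportional to the size of the gradients. Path following on the simplex appears as a subroutine in the recent accelerated method [7].

Among barrier methods, [3] assumes self-concordance, and [8] extends the scheme of [1] to nonconvex problems with asymptotic guarantees. The second-order method in [9] dispenses with self-concordance, with iteration bounds polynomial in the inverse barrier parameter. In online learning, [10] amortizes the Hessian inversions of a fixed self-concordant barrier, although their number grows with the square root of the horizon. We know of no earlier additive bound for nonlinear constraints given by first-order oracles.

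Several ingredients of our method are classical. The sequences $x_k,y_k,z_k$ follow [11]. Counting two kinds of operations separately is the viewpoint of gradient sliding [12]. Aggregated cuts come from bundle methods [13], and entropy on the multipliers from the exponential multiplier method [14]. The dissipation in Algorithm 1 is a discrete relative of Hessian-driven damping [15]. The main new ingredient is the cut update (1) and its coupling with the barrier in Lemma 4.

## 3 Convergence analysis

### 3.1 Main results

The first result shows that the inner loop is well defined.

**Theorem 1** *Let $(\lambda,\zeta,\mu)$ be centered and $\theta\in\,]0,1/8]$. Let $\varphi\in\Gamma_0(\mathbb R^n)$ be strongly convex and $A$ affine. Then Algorithm 1 stops after finitely many steps. Its last triple is centered and equals*

$$\big(\lambda^+,\ (1-\theta)\zeta+\theta A(z^+),\ (1-\theta/2)\mu\big).$$

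The second is the additive complexity bound.

**Theorem 2** *Under Assumption 1, Algorithm 2 satisfies $F(x_k)-F(x^*)\le5\varepsilon_k$ for every $k$. Let $\varepsilon\in\,]0,\Delta]$, and let $K$ be the first index with $5\varepsilon_K\le\varepsilon$.*

(i) *Computing $x_K$ takes $K$ oracle calls, where*
$$K\le280\,q^{3/2}\sqrt{\frac{LR^2}{\varepsilon}}+16\ln\frac{9\Delta}{\varepsilon}.$$

(ii) *If $\sigma>0$, then also*
$$K\le\Big(16+60\,q^{3/2}\sqrt{L/\sigma}\Big)\ln\frac{9\Delta}{\varepsilon}.$$

(iii) *The total number of proximal steps is at most*
$$K+512\sqrt m\,\ln\frac{9\Delta}\varepsilon .$$

In high dimension, $\Omega(\sqrt{LR^2/\varepsilon})$ oracle calls are necessary even for $m=1$ and $f=0$ [16]. So (i) is optimal up to the factor $q^{3/2}$ and the additive logarithm. The last term in (iii) is the classical path-following bound for linear programs. We prove no lower bound for it.

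**Theorem 3** *Suppose that Assumption 2 holds, and let $v^*$ be the optimal value of $\mathcal P_0$. Set*

$$m=p+1,\qquad h_i=g+\Lambda c_i/L_i\quad(i\le p),\qquad h_{p+1}=g,\qquad L=L_g+\Lambda .$$

*Then $x^*$ minimizes $F$. For $x_0,R,\Delta$ as in Assumption 1(iii), the bounds of Theorem 2 hold, together with the following.*

(i) *We have $|(f+g)(x_K)-v^*|\le\varepsilon$, and $c_i(x_K)\le2\varepsilon L_i/\Lambda$ for every $i$.*

(ii) *Suppose that $\check x\in\operatorname{dom}f$ and $\varsigma>0$ satisfy $c_i(\check x)\le-\varsigma L_i$ for every $i$, and that $\Lambda\varsigma\ge2((f+g)(\check x)-v^*)$. Let $t=\min\{1,2\varepsilon/(\Lambda\varsigma)\}$. Then $\hat x=(1-t)x_K+t\check x$ is strictly feasible and $(f+g)(\hat x)\le v^*+2\varepsilon$.*

If $g$ is strongly convex, a quadratic term can be moved from $g$ to $f$, and Theorem 2(ii) then applies.

Section 3.2 analyzes Algorithm 1 and proves Theorem 1. Section 3.3 analyzes the cut update and proves Theorem 2. Section 3.4 proves Theorem 3.

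### 3.2 Well-definedness of Algorithm 1

#### 3.2.1 Preliminary results

**Lemma 1** *For $\lambda\in\mathcal S$, we have $\|\nabla\mathcal B(\lambda)\|_\lambda^*\le\sqrt{2m}$. If $(\lambda,\zeta,\mu)$ is centered, then $\max_i\zeta_i\le\langle\lambda,\zeta\rangle+2m\mu$.*

*Proof* The indices with $\lambda_i<e^{-t}$ have total mass at most $\min\{1,me^{-t}\}$. Hence

$$\sum_i\lambda_i\ln^2\lambda_i\le\int_0^\infty2t\min\{1,me^{-t}\}\,dt=\ln^2m+2\ln m+2\le q^2 .$$

By the Cauchy–Schwarz inequality,

$$(\|\nabla\mathcal B(\lambda)\|^*_\lambda)^2\le\sum_i\frac{(1-\alpha\lambda_i\ln\lambda_i)^2}{1+\alpha\lambda_i}\le\sum_i(1+\alpha\lambda_i\ln^2\lambda_i)\le2m .$$

The second claim is invariant under adding multiples of $\mathbf 1$ to $\zeta$. We may therefore write $\zeta/\mu=\nabla\mathcal B(\lambda)+r$ with $\langle r,D^{-1}r\rangle^{1/2}\le1/32$. Since $\sqrt{D_{ii}}\le1/\lambda_i+\alpha/2$, we get $\zeta_i/\mu\le\alpha/64$. Also,

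$$-\langle\lambda,\zeta\rangle/\mu\le m+\alpha\ln m+\sqrt{m+\alpha}/32 .$$

As $\alpha\le m/4$ and $\alpha\ln m\le m/2$, these two bounds add up to at most $2m$. ∎

#### 3.2.2 Key elements for the proof of Theorem 1

Let $s>0$ be a modulus of strong convexity of $\varphi$, and fix $\bar x\in\operatorname{dom}\varphi$. Let $\beta_j$ be the residual of the $j$th triple, and define

$$G(u)=\varphi(u)-\varphi(\bar x)+\tfrac s2\|u-\bar x\|^2,\qquad \delta_j=\|\lambda_{j+1}-\lambda_j\|_{\lambda_j},$$

$$\Pi_j(\vartheta)=\langle\lambda_j,\zeta_j-A(\bar x)\rangle+\mu_j\beta_j^2/\vartheta .$$

**Lemma 2 (One step)** *Suppose that the $j$th triple is centered, $\bar\mu\le\mu_j\le2\bar\mu$, and $0<\vartheta_j\le1/8$.*

(i) *We have $\delta_j\le1/8$. For a damped step, $\delta_j\ge1/16$ and $\vartheta_{j+1}\ge\tau_j/3$.*

(ii) *We have $\lambda_{j+1}\in\mathcal S$, $\beta_{j+1}\le\delta_j/4$, and $\sqrt{3\alpha}\,\|\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\|\le\delta_j$.*

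(iii) *For every $\hat\vartheta\ge\tau_j/3$,*
$$\tau_jG(u_j)+\Pi_{j+1}(\hat\vartheta)+\frac{\mu_j\delta_j^2}{8\tau_j}\le(1-\tau_j)\Pi_j(\vartheta_j)+\tau_jm\mu_j . \tag{2}$$

*Proof* We drop the index $j$ and mark the index $j+1$ with a prime. Let $r=\zeta-\mu\nabla\mathcal B(\lambda)$. The optimality condition for $u(\tau)$ gives, for every $v\in\mathbb R^n$,

$$\varphi(v)\ge\varphi(u(\tau))+\langle\tilde\lambda(\tau),A(u(\tau))-A(v)\rangle+\tfrac s2\|v-u(\tau)\|^2 . \tag{3}$$

The definition of $\tilde\lambda(\tau)$ gives $\langle\mathbf 1,\tilde\lambda(\tau)\rangle=1$ and

$$\mu D(\tilde\lambda(\tau)-\lambda)\equiv A(u(\tau))+\xi(\tau). \tag{4}$$

(i) For a full step, $\delta\le1/8$ by definition. For a damped step, $\tau<3\vartheta/4$, so $\vartheta'\ge\vartheta-\tau\ge\tau/3$.

Put $Z=\tilde\lambda(\tau)-\tilde\lambda(\vartheta)$. Adding two instances of (3) yields $\langle Z,A(u(\tau))-A(u(\vartheta))\rangle\le0$. By (4),

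$$\mu\|Z\|_\lambda^2\le(1/\tau-1/\vartheta)\langle Z,r\rangle .$$

Hence $\tau\|Z\|_\lambda\le\beta\le1/32$. Since $\tau\|\tilde\lambda(\vartheta)-\lambda\|_\lambda=3/32$, we obtain $1/16\le\delta\le1/8$.

(ii) Write $\lambda'=\lambda(1+t)$ with $t\in\mathbb R^m$. Then $\delta^2=\sum_i(1+\alpha\lambda_i)t_i^2$. So $|t_i|\le1/8$ and $\lambda'\in\mathcal S$. The last claim follows from $|\sqrt{1+t_i}-1|\le|t_i|/\sqrt3$.

Multiplying (4) by $\tau$ gives

$$\zeta'\equiv\mu'\nabla\mathcal B(\lambda)+\mu D(\lambda'-\lambda). \tag{5}$$

Consequently,

$$\frac{\zeta'}{\mu'}-\nabla\mathcal B(\lambda')\equiv\frac{\mu-\mu'}{\mu'}D(\lambda'-\lambda)-\big[\nabla\mathcal B(\lambda')-\nabla\mathcal B(\lambda)-D(\lambda'-\lambda)\big].$$

The $i$th component of the bracket is $-t_i^2/((1+t_i)\lambda_i)+\alpha(\ln(1+t_i)-t_i)$. Its modulus is at most $1/7$ times that of $D_{ii}(\lambda_i'-\lambda_i)=t_i(1/\lambda_i+\alpha)$.

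Moreover, $0\le\mu-\mu'\le\tau\mu/2$, so $(\mu-\mu')/\mu'\le1/15$. Finally, the Hessian at $\lambda'$ is at least $(8/9)^2D$. Therefore

$$\beta'\le\tfrac98\big(\tfrac17+\tfrac1{15}\big)\delta\le\delta/4 .$$

(iii) Let $\bar a=A(\bar x)$. By (3), $G(u)\le-\langle\tilde\lambda,A(u)-\bar a\rangle$. Now $\tau\tilde\lambda=\lambda'-(1-\tau)\lambda$ and

$$A(u)=\zeta'+\tfrac{1-\tau}\tau(\zeta'-\zeta)=\zeta+\tfrac1\tau(\zeta'-\zeta).$$

These relations give the identity

$$\tau\langle\tilde\lambda,A(u)-\bar a\rangle=\langle\lambda',\zeta'-\bar a\rangle-(1-\tau)\langle\lambda,\zeta-\bar a\rangle+\tfrac{1-\tau}\tau\langle\lambda'-\lambda,\zeta'-\zeta\rangle . \tag{6}$$

By (5) and Lemma 1,

$$\langle\lambda'-\lambda,\zeta'-\zeta\rangle\ge\mu\big(\delta^2-\beta\delta-\tfrac\tau2\sqrt{2m}\,\delta\big).$$

We have $\frac\tau2\sqrt{2m}\,\delta\le\delta^2/8+\tau^2m$. For a damped step, $\beta\delta\le\delta^2/2$ by (i). For a full step, $\beta\delta\le\delta^2/4+\beta^2$ and $\tau=\vartheta$. In both cases, the last term of (6) is at least

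$$\frac{21}{64}\frac{\mu\delta^2}\tau-\tau m\mu-(1-\tau)\frac{\mu\beta^2}\vartheta .$$

By (ii), $\mu'\beta'^2/\hat\vartheta\le\frac{12}{64}\mu\delta^2/\tau$. Combining these estimates proves (2). ∎

#### 3.2.3 Proof of Theorem 1

By induction, Lemma 2 applies at every step. Put $\omega_j=\vartheta_j-\vartheta_{j+1}$. Then

$$(1-\vartheta_{j+1})(1-\tau_j)=1-\vartheta_j,\qquad \omega_j=(1-\vartheta_{j+1})\tau_j .$$

After $N$ steps, we thus have

$$(1-\vartheta_N)(\zeta_N,\mu_N)=(1-\theta)(\zeta,\mu)+\sum_{j<N}\omega_j(A(u_j),\bar\mu). \tag{7}$$

Multiply (2) by $1-\vartheta_{j+1}$ and sum, taking $\hat\vartheta=\vartheta_{j+1}$ at every step but the last. For any $\hat\vartheta\ge\tau_{N-1}/3$, we obtain

$$\sum_{j<N}\omega_jG(u_j)+(1-\vartheta_N)\Pi_N(\hat\vartheta)+\sum_{j<N}\frac{(1-\vartheta_{j+1})^2\mu_j\delta_j^2}{8\omega_j}\le(1-\theta)\Pi_0(\theta)+\theta m\mu . \tag{8}$$

By Lemma 1, $\Pi_N(\hat\vartheta)$ is at least the first component of $\zeta_N$ minus a constant independent of $N$. The sum of $G$ and the first component of $A$ is strongly convex, hence bounded below. In view of (7), the first two terms of (8) therefore have a sum that is bounded below independently of $N$.

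Each damped step adds at least a fixed positive amount to the third term, since $\delta_j\ge1/16$ and $\mu_j\ge\bar\mu$. So a full step eventually occurs. Then $\vartheta_N=0$, and (7) gives the last triple. It is centered by Lemma 2. ∎

We record the estimates needed by the outer loop. Denote the last triple by $(\lambda^+,\zeta^+,\mu^+)$, its residual by $\beta^+$, and the length of the run by $S=\sum_j\delta_j$.

**Corollary 1** *Under the assumptions of Theorem 1, we have $3\alpha\|\sqrt{\lambda^+}-\sqrt\lambda\|^2\le S^2$. Moreover, for every $\theta^+\ge\theta/3$,*

$$\theta G(z^+)+\langle\lambda^+,\zeta^+-A(\bar x)\rangle+\frac{\mu^+(\beta^+)^2}{\theta^+}+\frac{\mu^+S^2}{11\theta}\le(1-\theta)\Big(\langle\lambda,\zeta-A(\bar x)\rangle+\frac{\mu\beta^2}\theta\Big)+\theta m\mu . \tag{9}$$

*Proof* The first claim follows from Lemma 2(ii) and the triangle inequality. For the second, use (8) with $\vartheta_N=0$. Since $\sum_j\omega_j=\theta$, convexity gives $\sum_j\omega_jG(u_j)\ge\theta G(z^+)$, and the Cauchy–Schwarz inequality gives $\sum_j\delta_j^2/\omega_j\ge S^2/\theta$. Finally, $\mu_j\ge\mu^+$ and $(7/8)^2/8\ge1/11$. ∎

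### 3.3 Convergence analysis of Algorithm 2

#### 3.3.1 Preliminary results

The errors $h_i-\ell_i$ of the cuts are nonnegative and smooth. Their $\ell_q$ norm is then smooth as well, however large the gradients of the $h_i$ may be.

**Lemma 3** *Let $E_1,\dots,E_m:\mathbb R^n\to[0,+\infty[$ have $L$-Lipschitz gradients, and let $x,y\in\mathbb R^n$. Put $w=E(y)/\|E(y)\|_q$, with $w=0$ if $E(y)=0$. Then*

$$\|E(x)\|_q\le\sum_iw_i^{q-1}\big(E_i(y)+\langle\nabla E_i(y),x-y\rangle\big)+3qL\|x-y\|^2 .$$

*Proof* We may assume $x\ne y$. Put $\varrho=\frac L2\|x-y\|^2$ and

$$\chi_i(t)=E_i(y)+t\langle\nabla E_i(y),x-y\rangle+\varrho t^2 .$$

Then $\chi_i(t)\ge E_i(y+t(x-y))\ge0$ for every real $t$. The discriminant of $\chi_i$ is thus nonpositive, which means that $(\chi_i')^2\le4\varrho\chi_i$.

Let $\mathcal N(t)=\|\chi(t)\|_q$. If $\chi$ never vanishes, differentiation and Hölder's inequality give

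$$\mathcal N''\le\mathcal N^{1-q}\sum_i\big(2\varrho\chi_i^{q-1}+(q-1)\chi_i^{q-2}(\chi_i')^2\big)\le(4q-2)\varrho\,m^{1/q}.$$

If $\chi(t_0)=0$, then $\mathcal N(t)=m^{1/q}\varrho(t-t_0)^2$, and the same bound holds.

In both cases, $\mathcal N(0)+\mathcal N'(0)$ is the sum in the statement. Since $m^{1/q}\le3$ and $\|E(x)\|_q\le\mathcal N(1)$, Taylor's formula completes the proof. ∎

We now fix an outer iteration. We drop its index $k$ and mark the index $k+1$ with a superscript $+$. Let

$$e=h(x)-\ell(x)\ge0,\qquad e^+=h(x^+)-\ell^+(x^+)\ge0 .$$

The next lemma is the central estimate. Part (i) shows that the linear term in $\varphi$ controls the new errors. Part (ii) shows that the cost of moving the cuts is covered by the old errors and by the motion of the multipliers.

**Lemma 4 (Cut update)** *Let $\lambda,\lambda^+\in\mathcal S$. Then*

(i) $\ \langle\lambda,d(x^+)\rangle\ge M\|e^+\|_q-3qML\|x^+-y\|^2$;

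(ii) $\ \langle\lambda^+,d(x)\rangle\le(1-\theta)M\|e\|_q+\dfrac3\theta\|e\|_\infty\big\|\sqrt{\lambda^+}-\sqrt\lambda\big\|^2$.

*Proof* If $w=0$, then $d=0$ and $(h-\ell^+)(y)=0$. So (ii) is trivial and (i) follows from Lemma 3. Assume now that $w\neq0$.

(i) By (1), $(h-\ell^+)(y)=\bar e/(1+a)=tw$. Also $\ell^+-\ell=a(T_y-\ell^+)$, so that

$$\lambda\,d=Mw^{q-1}(T_y-\ell^+).$$

The claim is Lemma 3 applied to $E=h-\ell^+$.

(ii) Let $b=a/(1+a)$ and $\kappa=\sqrt{\lambda^+}-\sqrt\lambda$. Since $T_y\le h$,

$$d(x)=b\,(T_y-\ell)(x)/\eta\le b\,e/\eta .$$

Young's inequality gives $b_i\lambda_i^+\le b_i(1+b_i/2)\lambda_i+3\kappa_i^2$. We also have $b_i\lambda_i/\eta=Mw_i^{q-1}(1-b_i)$ and $(1-b_i)(1+b_i/2)\le1-b_i/2$. As $\eta\ge\theta$, it follows that

$$\langle\lambda^+,d(x)\rangle\le M\sum_iw_i^{q-1}(1-b_i/2)e_i+\frac3\theta\|e\|_\infty\|\kappa\|^2 . \tag{10}$$

Let $\pi_i=w_i^q$, so that $\sum_i\pi_i=1$, and let $q^*=q/(q-1)\in\,]1,2]$. By Hölder's inequality, the sum in (10) is at most

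$$\|e\|_q\Big(\sum_i\pi_i(1-b_i/2)\Big)^{1/q^*}\le\|e\|_q\Big(1-\frac14\sum_i\pi_ib_i\Big).$$

Since $w_i\le1$, $M\ge8$ and $\eta\ge\theta$, we have $a_i\ge8\theta\pi_i/\lambda_i$. The Cauchy–Schwarz inequality then gives

$$\sum_i\pi_ib_i\ge\sum_i\frac{8\theta\pi_i^2}{\lambda_i+8\theta\pi_i}\ge\frac{8\theta}{1+8\theta}\ge4\theta .$$

Inserting this in (10) proves (ii). ∎

#### 3.3.2 Lyapunov inequality

The triple $(\lambda_0,\ell_0(x_0),\mu_0)$ has residual zero. Since $\theta d=(1-\theta)(\ell^+-\ell)$, we have

$$(1-\theta)\ell(x)+\theta A(z^+)=\ell^+(x^+).$$

By Theorem 1 and induction, Algorithm 2 is well defined and every triple $(\lambda_k,\ell_k(x_k),\mu_k)$ is centered. Let $\beta_k$ be its residual, and let $S_k$ be the length of the $k$th inner run. Define

$$P_k=\langle\lambda_k,\ell_k(x_k)-\ell_k(x^*)\rangle,$$

$$W_k=f(x_k)-f(x^*)+P_k+M\|e_k\|_q+\frac{\gamma_k}2\|z_k-x^*\|^2+\frac{\mu_k\beta_k^2}{\theta_k}+2\varepsilon_k .$$

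By Lemma 1, $\langle\lambda_k,\ell_k(x_k)\rangle\ge\max_ih_i(x_k)-\|e_k\|_q-2\varepsilon_k$. Also, $\langle\lambda_k,\ell_k(x^*)\rangle\le\max_ih_i(x^*)$. Hence

$$W_k\ge F(x_k)-F(x^*)+(M-1)\|e_k\|_q\ge0 . \tag{11}$$

**Proposition 1** *Under Assumption 1, for every $k$, we have $W_k\le5\varepsilon_k$ and*

$$W_{k+1}+\frac{\mu_{k+1}S_k^2}{22\theta_k}\le(1-\theta_k)W_k+\frac52\theta_k\varepsilon_k . \tag{12}$$

*Proof* We start with $k=0$. Let $\Gamma=\max_i\|\nabla h_i(x_0)\|$. Then $P_0\le\Gamma R$ and

$$f(x_0)-f(x^*)\le F(x_0)-F(x^*)+\Gamma R+LR^2/2 .$$

Strong convexity gives $\frac\sigma2\|x_0-x^*\|^2\le F(x_0)-F(x^*)$. Since $e_0=0$, $\beta_0=0$ and $\varepsilon_0=\Delta$, we obtain $W_0\le2\Delta+\Delta/2+2\Delta\le5\varepsilon_0$.

Assume now that $W_k\le5\varepsilon_k$, and drop the index $k$. In this proof, $\varepsilon$ stands for $\varepsilon_k$.

The function $\varphi$ is strongly convex with modulus $s=\sigma+\gamma/\eta+\varepsilon/(2R^2)$, and $\theta s=\gamma^+$. Also $\gamma^+\ge\frac{15}{16}\gamma$, so $\theta^+\ge\theta/3$. We can therefore apply (9) with $\bar x=x^*$. Its terms satisfy

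$$\langle\lambda^+,\zeta^+-A(x^*)\rangle=P^+-\langle\lambda^+,d(x)\rangle,$$

$$(1-\theta)\langle\lambda,\zeta-A(x^*)\rangle=(1-\theta)P-\theta\langle\lambda,d(x^*)\rangle-(1-\theta)\langle\lambda,d(x)\rangle,$$

and

$$\begin{aligned}\theta G(z^+)\ge{}&\theta\big(f(z^+)-f(x^*)\big)+\theta\langle\lambda,d(z^+)-d(x^*)\rangle+\frac{\gamma^+}2\|z^+-x^*\|^2\\&+\frac{(1-\theta)\gamma}2\big(\|z^+-z\|^2-\|z-x^*\|^2\big)-\frac{\theta\varepsilon}4 .\end{aligned}$$

Substitute these in (9). The terms in $d(x^*)$ cancel. Moreover, $\theta d(z^+)+(1-\theta)d(x)=d(x^+)$ and $f(x^+)\le(1-\theta)f(x)+\theta f(z^+)$. Together with $2\varepsilon^+=2\varepsilon-\theta\varepsilon$, this yields

$$\begin{aligned}W^++\frac{\mu^+S^2}{11\theta}\le{}&(1-\theta)W+\frac94\theta\varepsilon\\&+\Big[M\|e^+\|_q-\langle\lambda,d(x^+)\rangle-\frac{(1-\theta)\gamma}2\|z^+-z\|^2\Big]\\&+\Big[\langle\lambda^+,d(x)\rangle-(1-\theta)M\|e\|_q\Big].\end{aligned}\tag{13}$$

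For the first bracket, note that $x^+-y=\theta(z^+-z)$ and

$$3qML\theta^2\le\tfrac{363}{900}\gamma\le\tfrac12(1-\theta)\gamma .$$

By Lemma 4(i), this bracket is nonpositive.

By Lemma 4(ii) and Corollary 1, the second bracket is at most $\|e\|_\infty S^2/(\alpha\theta)$. The induction hypothesis and (11) give

$$\|e\|_\infty\le\frac{5\varepsilon}{120q^2}=\frac{\alpha\mu}{24}\le\frac{\alpha\mu^+}{22}.$$

So the second bracket is at most $\mu^+S^2/(22\theta)$, and (12) follows. Finally,

$$W^+\le5(1-\theta)\varepsilon+\tfrac52\theta\varepsilon=5\varepsilon^+ .\qquad∎$$

#### 3.3.3 Proof of Theorem 2

The bound on $F(x_k)$ follows from (11) and Proposition 1.

The sequence $\varepsilon_k$ tends to zero, because $\theta_k$ stays away from zero as long as $\varepsilon_k$ does. Hence $K$ is finite, and its minimality gives $\varepsilon_K>3\varepsilon/16$. With $\Theta=\ln(\Delta/\varepsilon_K)$, we have

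$$\sum_{k<K}\theta_k\le2\Theta,\qquad\Theta+\frac12\le\ln\frac{9\Delta}\varepsilon . \tag{14}$$

(i) Each iteration makes one oracle call, and the initialization uses the call at $y_0=x_0$. By (14), at most $16\Theta$ iterations have $\theta_k=1/8$. At every other iteration,

$$\varepsilon_{k+1}^{-1/2}\ge\varepsilon_k^{-1/2}\Big(1+\frac{\theta_k}4\Big)\ge\varepsilon_k^{-1/2}+\frac1{120\sqrt{q^3LR^2}} .$$

The number of these iterations is thus at most $120\sqrt{q^3LR^2/\varepsilon_K}\le280\sqrt{q^3LR^2/\varepsilon}$.

(ii) Since $\gamma_k\ge\sigma$, we have $1/\theta_k\le8+30\sqrt{q^3L/\sigma}$. The bound follows from (14).

(iii) Divide (12) by $\varepsilon_{k+1}=(1-\theta_k/2)\varepsilon_k$. Since $W_k\ge0$,

$$\frac{W_{k+1}}{\varepsilon_{k+1}}+\frac{S_k^2}{22m\theta_k}\le\frac{W_k}{\varepsilon_k}+\frac83\theta_k .$$

Summing gives $\sum_{k<K}S_k^2/\theta_k\le22m(5+16\Theta/3)$. By the Cauchy–Schwarz inequality and (14),

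$$\Big(\sum_{k<K}S_k\Big)^2\le44m\Theta\Big(5+\frac{16}3\Theta\Big)\le256\,m\Big(\Theta+\frac12\Big)^2 .$$

Every damped step has length at least $1/16$. There are therefore at most $256\sqrt m\ln(9\Delta/\varepsilon)$ damped steps in total, each costing two proximal steps. There are exactly $K$ full steps, each costing one. ∎

*Remark 1 (Inexact computations)* Passing from (13) to (12) leaves a margin $\theta_k\varepsilon_k/4$. This allows two kinds of errors with no change in Theorem 2.

First, (3) may hold up to an additive error $\mu_j/32$. In the proof of Lemma 2(i), we then get $\tau\|Z\|_\lambda\le(1-\tau/\vartheta)/32+\tau/4\le1/32$. The right-hand side of (9) increases by at most $\theta_k\varepsilon_k/32$.

Second, in (1) it suffices that $\|w\|_q=1$ and

$$0\le tw_i-\frac{\bar e_i}{1+a_i}\le\frac{\theta_k\varepsilon_k}{24M}.$$

Adding these nonnegative constants to the functions $E_i$ in Lemma 3 weakens Lemma 4(i) by at most $\theta_k\varepsilon_k/8$. Lemma 4(ii) is unaffected.

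### 3.4 Proof of Theorem 3

Let $V(x)=\max\{0,\max_ic_i(x)/L_i\}$, so that $F=f+g+\Lambda V$. Each $h_i$ is convex with an $(L_g+\Lambda)$-Lipschitz gradient. The saddle point property gives

$$(f+g)(x)\ge v^*-\sum_i\lambda_i^*c_i(x)\ge v^*-\frac\Lambda2V(x). \tag{15}$$

Thus $F\ge v^*+\Lambda V/2$, while $F(x^*)=v^*$. So $x^*$ minimizes $F$ and Theorem 2 applies.

(i) From $F(x_K)\le v^*+\varepsilon$, we obtain $(f+g)(x_K)\le v^*+\varepsilon$ and $V(x_K)\le2\varepsilon/\Lambda$. Then (15) gives $(f+g)(x_K)\ge v^*-\varepsilon$.

(ii) If $t=1$, then $\hat x=\check x$ is strictly feasible. Otherwise $t\varsigma=2\varepsilon/\Lambda$, and convexity gives

$$c_i(\hat x)/L_i\le(1-t)t\varsigma-t\varsigma<0 .$$

In both cases, $(f+g)(\hat x)-v^*\le\varepsilon+t\Lambda\varsigma/2\le2\varepsilon$. ∎

## 4 Application to image restoration

Let $y$ be a noisy observation of an image with $n$ pixels through a linear operator $H$. Let $I_1,\dots,I_p$ be patches of measurements. Local robust bounds on the residual lead to the problem

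$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \mathrm{TV}(x)\quad\text{subject to}\quad\sum_{j\in I_i}\psi\big((Hx-y)_j\big)\le\chi_i,\quad i=1,\dots,p,$$

where $\psi$ is convex with a $1$-Lipschitz derivative. For the Huber function, the logarithmic barrier of these constraints need not even be twice differentiable.

If Assumption 2(ii) holds, Theorem 3 applies with $f=\mathrm{TV}$, $g=0$, and $L_i$ a positive bound on the squared norm of the block of rows of $H$ indexed by $I_i$. Up to logarithms, the total cost is $\sqrt{\Lambda R^2/\varepsilon}+\sqrt p$ variable metric proximity operators of the total variation. This is the operation used in [1], and Remark 1 allows it to be computed inexactly.

These operators can also be avoided. Replace each of the $n$ Euclidean norms in $\mathrm{TV}$ by its Moreau envelope with parameter $2\varepsilon/n$, as in [6]. The objective changes by at most $\varepsilon$. For the usual discrete gradient, it becomes smooth with $L_g=4n/\varepsilon$, and we may take $f=0$. Up to logarithms, the method then solves

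$$R\sqrt n/\varepsilon+\sqrt{\Lambda R^2/\varepsilon}+\sqrt p$$

linear systems, where $R$ and $\Lambda$ refer to the smoothed problem.

These are worst-case bounds. The constants have not been optimized, and no numerical experiments were performed.

## 5 Conclusion

For convex programs with globally Lipschitz gradients and known problem constants, the costs of acceleration and of path following add, up to logarithmic factors. This holds although the constraints are nonlinear and are known only through first-order information. The proof rests on aggregated cuts whose errors enter the Lyapunov function and whose motion is absorbed by the barrier.

It remains open whether the factor $(\ln p)^{3/2}$ is necessary, whether a line search can replace the known constants, and whether all query points can be kept feasible at the same cost.
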